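# A Note on Skewness and the Limits of Refined Quantile Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou (2006) showed that, under Cramér's conditions, a vanishing third moment improves the quantile coupling of an i.i.d. sum by a factor $1/\sqrt n$. We determine how much smoothness such an improvement can save in asymptotic equivalence, for bounded signals with a given concave modulus of continuity $\omega$. Consider regression on a regular grid with a known positive noise density, whose square root has two square integrable derivatives and whose score has an exponential moment. If the score has third moment zero, the model is asymptotically equivalent to white noise if and only if $\omega(h)=o(\sqrt h)$. Otherwise it is equivalent if and only if $\int_h^{\sqrt h}\omega(t)^2t^{-2}dt\to0$. The second condition is also necessary and sufficient for estimation of densities bounded away from zero. We also find the exact order of the best mean square coupling of sums with Hölder weights of exponent below one, for i.i.d. summands with an exponential moment and an absolutely continuous component.

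**Keywords:** Quantile coupling; KMT construction; Le Cam deficiency; Lower bound; Modulus of continuity

RUNNING TITLE: Limits of Refined Quantile Coupling.

## 1 Introduction

The construction of Komlós, Major and Tusnády (1975) rests on coupling a standardized sum of $n$ terms with a normal variable at distance of order $n^{-1/2}$. Following Carter and Pollard (2004), Zhou (2006) reduced this distance to $n^{-1}$ when the third moment vanishes and Cramér's conditions hold. His applications are density estimation, Gaussian variance and spectral density models, and regression with Cauchy noise. He stresses that the accuracy of a coupling affects the smoothness one has to assume. We ask how much smoothness can be saved in this way, by any method.

For Hölder exponents above $1/2$, equivalence to white noise was proved by Brown and Low (1996) for Gaussian regression, by Nussbaum (1996) for densities, and by Grama and Nussbaum (1998, 2002a) for regular non-Gaussian regression. Counterexamples at exponent $1/2$ are due to Brown and Low (1996) and Brown and Zhang (1998). For densities, Brown, Carter, Low and Zhang (2004) gave a Besov sufficient condition, and Ray and Schmidt-Hieber (2018) found the order of the deficiencies for exponents in $(1/2,1]$. Cai and Zhou (2009) used the refined coupling for local medians, with unknown symmetric noise and exponents above $3/4$.

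These results give the same critical exponent for known symmetric and skewed noise. We show that the exact conditions differ. For the modulus $\sqrt h\,(\log 1/h)^{-\gamma}$, Cauchy regression is equivalent to white noise exactly when $\gamma>0$. Density estimation and Gaussian variance regression require $\gamma>1/2$, and for $0<\gamma<1/2$ their distance from white noise tends to its maximal value. To our knowledge, both the sufficient condition without skewness and the necessary condition with skewness are new.

Several ideas are borrowed. Haar expansions of the dyadic coupling go back to Koltchinskii (1994) and Rio (1994). Coupling likelihoods on blocks and splitting the sample follow Nussbaum (1996) and Grama and Nussbaum (2002a). Separating Bayes risks over many small bumps follows Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). We add a conditional version of Zhou's refinement, and a decision problem in which the effect of skewness accumulates over about $\log n$ overlapping scales.

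Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and section 5 returns to Zhou's examples.

## 2 Basic Results

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,1]$ with $\omega(0)=0$. Fix $B>0$ and put
$$\mathcal H^\omega=\{f:[0,1]\to[-B,B]:\ |f(x)-f(y)|\le\omega(|x-y|)\}.$$
The constants $c,C>0$ may change from line to line and do not depend on $n$ or $f$. We write $\varphi,\Phi$ for the standard normal density and distribution function.

We begin with couplings. For $\omega(h)=h^\alpha$ let
$$R_n(\alpha)=\inf\ \sup_{f\in\mathcal H^\omega}\Big\|\sum_{i=1}^nf(i/n)(X_i-Z_i)\Big\|_2 .$$
The infimum is over all joint laws of an i.i.d. sequence $(X_i)$ with a given marginal and an i.i.d. standard normal sequence $(Z_i)$. The following bound comes from Theorem 2.4 of Grama and Nussbaum (2002b), which also gives exponential tails and allows non-identical summands.

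**Proposition 1** *If $EX_1=0$, $EX_1^2=1$ and $Ee^{a|X_1|}<\infty$ for some $a>0$, then $R_n(1/2)=O(\log^2n)$.*

For smooth laws, the third moment decides the exact order.

**Theorem 1** *Under the assumptions of Proposition 1, suppose that the law of $X_1$ is not normal and has a nonzero absolutely continuous component. Let $0<\alpha<1$. If $EX_1^3=0$, then $R_n(\alpha)\asymp n^{1/2-\alpha}$. If $EX_1^3\ne0$, then*
$$R_n(\alpha)\asymp\begin{cases}n^{1/2-\alpha},&\alpha<1/2,\\ \sqrt{\log n},&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases}$$

In particular, matching moments beyond the third does not improve the order.

For experiments $\mathbb A=(P_f)$ and $\mathbb B=(Q_f)$, the deficiency is $\delta(\mathbb A,\mathbb B)=\inf_K\sup_f\|KP_f-Q_f\|_{TV}$. Here $K$ runs over Markov kernels, and total variation distance has maximal value one. The Le Cam distance $\Delta$ is the larger of the two deficiencies, and asymptotic equivalence means $\Delta\to0$. We consider two conditions as $h\downarrow0$:
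$$v(h):=\omega(h)^2/h\to0,\tag{S}$$
$$\int_h^{\sqrt h}\frac{\omega(t)^2}{t^2}\,dt\to0.\tag{L}$$
Monotonicity and concavity give
$$\tfrac12v(h)\le\int_h^{2h}\omega(t)^2t^{-2}dt\le2v(h),\tag{1}$$
so (L) implies (S).

Let $\xi_i$ be i.i.d. with known density $p$, score $\psi=-p'/p$ and Fisher information $\mathcal I=E\psi(\xi_1)^2$. For $f\in\mathcal H^\omega$ define
$$\mathbb E_n:\ Y_i=f(i/n)+\xi_i,\quad 1\le i\le n;\qquad\mathbb F_n:\ dy=f\,dx+(n\mathcal I)^{-1/2}dW\ \text{ on }[0,1].$$

**Theorem 2** *Suppose that $p>0$, that $\sqrt p$ lies in the Sobolev space $W^{2,2}(\mathbb R)$, and that $Ee^{a|\psi(\xi_1)|}<\infty$ for some $a>0$.*

*(i) If $E\psi(\xi_1)^3=0$, then $\Delta(\mathbb E_n,\mathbb F_n)\to0$ if and only if (S) holds.*

*(ii) If $E\psi(\xi_1)^3\neq0$, then $\Delta(\mathbb E_n,\mathbb F_n)\to0$ if and only if (L) holds. When (L) fails, neither deficiency tends to zero.*

Here $p$ denotes the continuous version of the density. Symmetric densities fall under (i). No moment of the noise itself is required.

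**Theorem 3** *Fix $0<\varepsilon_0<1$. Let $f$ range over the densities on $[0,1]$ with $f\ge\varepsilon_0$ and $|f(x)-f(y)|\le\omega(|x-y|)$. An i.i.d. sample of size $n$ from $f$ is asymptotically equivalent to $dy=f^{1/2}dx+\frac12n^{-1/2}dW$ if and only if (L) holds. When (L) fails, neither deficiency tends to zero.*

**Corollary 1** *Let $\omega(h)=\sqrt h\,(\log1/h)^{-\gamma}$ near zero. In Theorem 2(i), equivalence holds exactly when $\gamma>0$. In Theorems 2(ii) and 3 it holds exactly when $\gamma>1/2$, and both deficiencies tend to one when $0<\gamma<1/2$.*

## 3 Upper Bounds by Quantile Coupling

This section carries the refined coupling through all levels of the dyadic construction and then passes to experiments. Let $\mathcal W_q$ be the Wasserstein distance of order $q$, which on the line is attained by the quantile coupling. The first lemma is a one-dimensional form of an inequality in Ledoux (2017).

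**Lemma 1** *If the distribution function $F$ has a positive continuous density, $q>1$ and $Z\sim N(0,1)$, then*
$$\mathcal W_q(F,\Phi)\le q\,\|(F-\Phi)(Z)/\varphi(Z)\|_q .$$

Proof: Put $F_t=(1-t)\Phi+tF$ and $x_t=F_t^{-1}(U)$, with $U$ uniform. Then $\dot x_t=-(F-\Phi)(x_t)/F_t'(x_t)$. Since $F_t'\ge(1-t)\varphi$,
$$E|\dot x_t|^q\le(1-t)^{1-q}\int|F-\Phi|^q\varphi^{1-q}.$$
Take $q$th roots and integrate over $0<t<1$. ∎

We use two published results: (a) follows from Theorem 19.5 of Bhattacharya and Ranga Rao (1976), and (b) is from Bobkov (2018).

**Proposition 2** *Let $S_N=N^{-1/2}\sum_{i\le N}X_i$, where the $X_i$ are i.i.d. with mean zero, variance one and all moments finite.*

*(a) If the law of $X_1$ has a nonzero absolutely continuous component, then for each $k$ the law of $S_N$ is within $o(N^{-k/2})$ in total variation of the signed density $\varphi\,(1+\sum_{j=1}^kN^{-j/2}Q_j)$. The $Q_j$ are the Edgeworth polynomials, and $Q_1(x)=EX_1^3\,(x^3-3x)/6$.*

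*(b) For $q\ge1$, $\mathcal W_q(\mathcal L(S_N),\Phi)\le C_q(E|X_1|^{q+2})^{1/q}N^{-1/2}$.*

Split an integer interval $I$ of size $N\ge2$ into consecutive parts $I',I''$ of sizes $\lfloor N/2\rfloor,\lceil N/2\rceil$. With $\pi=|I'|/N$ put
$$S_I=N^{-1/2}\sum_{i\in I}X_i,\qquad D_I=\sqrt{1-\pi}\,S_{I'}-\sqrt\pi\,S_{I''}.$$
The pair $(S_I,D_I)$ is an orthogonal transform of $(S_{I'},S_{I''})$. Let $F_s$ be the conditional distribution function of $D_I$ given $S_I=s$. We say that the law of $X_1$ has *coupling order* $\rho$ if for every $q\ge2$ there is a $C$ such that, for all $N$,
$$\mathcal W_q(\mathcal L(S_I),\Phi)+\big\|\mathcal W_q(F_{S_I},\Phi)\big\|_q\le CN^{-\rho/2}.\tag{2}$$

**Lemma 2** *A law as in Proposition 2(a) has coupling order $1$, and has coupling order $2$ if $EX_1^3=0$. The standardized Poisson$(\lambda)$ law has coupling order $1$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.*

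Proof: For the first assertion we may assume that $N$ is large. Apply Proposition 2(a) with $k\ge4q$, and write the expansion as $\varphi(1+u_N)$. For some $b$,
$$|u_N(x)|\le CN^{-\rho/2}(1+|x|)^b .$$
Replace $1+u_N$ by $\max(1+u_N,1/2)$ and normalize. The replacement occurs only where $|x|\ge cN^c$, so its cost in total variation is smaller than any power of $1/N$. We obtain a probability density $\varphi w_N$ with
$$w_N\ge\tfrac14,\qquad|w_N(x)-1|\le CN^{-\rho/2}(1+|x|)^b,\qquad\|\mathcal L(S_N)-\varphi w_N\|_{TV}\le CN^{-2q}.$$

Replace the laws of $S_{I'}$ and $S_{I''}$ by these approximations. The transformed pair has density $\varphi(s)\varphi(d)w(s,d)$, where $w\ge1/16$ and
$$|w(s,d)-1|\le CN^{-\rho/2}(1+|s|)^{2b}(1+|d|)^{2b}.$$
The same bound holds for $w(s,d)/\int w(s,x)\varphi(x)dx$ in place of $w$, because the denominator is at least $1/16$. Let $F_s^*$ be the corresponding conditional distribution function. Integration over the tail beyond $d$ gives
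$$|F_s^*(d)-\Phi(d)|\le CN^{-\rho/2}(1+|s|)^{2b}(1+|d|)^{2b}\varphi(d).$$
By Lemma 1, $\mathcal W_q(F_s^*,\Phi)\le CN^{-\rho/2}(1+|s|)^{2b}$ for every $s$. Each moment of $S_I$ is bounded in $N$, so $F^*_{S_I}$ satisfies the bound required in (2).

The true and approximate joint laws are within $CN^{-2q}$ in total variation, and so are their first marginals. Hence $E\|F_{S_I}-F^*_{S_I}\|_{TV}\le CN^{-2q}$. Conditionally on $S_I$, couple $D_I$ maximally with a variable $D^*$ of law $F^*_{S_I}$. Both have bounded moments of every order, so
$$E\,\mathcal W_q^q(F_{S_I},F^*_{S_I})\le\|D_I-D^*\|_{2q}^q\,P(D_I\ne D^*)^{1/2}\le CN^{-q}.$$
This bounds the second term of (2). The same argument without conditioning bounds the first.

In the Poisson case the first term is covered by Proposition 2(b). Given the total count $T$ in $I$,
$$D_I=\frac{\mathrm{Bin}(T,\pi)-T\pi}{\sqrt{\lambda N\pi(1-\pi)}},\qquad\tfrac13\le\pi\le\tfrac12 .$$
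By Proposition 2(b), this law is within $CN^{-1/2}$ in $\mathcal W_q$ of the centered normal law with variance $T/(\lambda N)$. That law is within $C|T/(\lambda N)-1|$ of $\Phi$, and the last quantity has $L^q$ norm $O(N^{-1/2})$. ∎

From now on $m$ runs over powers of two. For $\theta\in\mathbb R^N$ let $|\theta|$ be the Euclidean norm and $\mathrm{osc}_m(\theta)=\max_{|i-j|\le m}|\theta_i-\theta_j|$.

**Theorem 4** *Suppose that the law of $X_1$ has coupling order $\rho$. For each $N\geq2$ there is a coupling of $X=(X_1,\dots,X_N)$ with a standard normal vector $Z$ such that, for all $\theta$ and $q\ge2$,*
$$\|\langle\theta,X-Z\rangle\|_q^2\le C_q\Big(N^{1-\rho}\|\theta\|_\infty^2+N\sum_{m\le N}m^{-\rho}\,\mathrm{osc}_m(\theta)^2\Big).\tag{3}$$

Proof: Split $\{1,\dots,N\}$ repeatedly as above. Write $D_I=\langle e_I,X\rangle$, and let $e_0=N^{-1/2}(1,\dots,1)$. These vectors form an orthonormal basis.

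Generate $\langle e_0,X\rangle$ from $\langle e_0,Z\rangle$ by the quantile transform. Then, treating parents before children, put $D_I=F_{S_I}^{-1}(\Phi(\langle e_I,Z\rangle))$. This gives the correct law of $X$, because the two parts of an interval are conditionally independent given their sums.

By exchangeability, $E(D_I\mid S_I)=0$. The coordinates of $X-Z$ in our basis are therefore martingale differences in the order of construction. Burkholder's and Minkowski's inequalities, with (2), give
$$\|\langle\theta,X-Z\rangle\|_q^2\le C\Big(N^{-\rho}\langle\theta,e_0\rangle^2+\sum_I|I|^{-\rho}\langle\theta,e_I\rangle^2\Big).$$
The intervals with $m<|I|\le2m$ are disjoint. Each satisfies $\langle\theta,e_I\rangle^2\le4|I|\,\mathrm{osc}_m(\theta)^2$, since the entries of $e_I$ sum to zero. This proves (3). ∎

Taking $N=n$ and $\mathrm{osc}_m(\theta)\le(m/n)^\alpha$ gives all upper bounds in Theorem 1.

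We now turn to experiments. Let $(P_t)$ be mutually absolutely continuous laws on $\mathbb R$, indexed by a compact interval $\mathbb T$. Call the family *regular* if $G(t)=\int\arctan y\,P_t(dy)$ satisfies $G'\ge c$, and there are scores $\psi_t$ such that, uniformly for $t,t+u\in\mathbb T$,
$$E_t\psi_t=0,\quad E_t\psi_t^2=1,\quad E_te^{c|\psi_t|}\le C,\quad\Big\|\sqrt{dP_{t+u}/dP_t}-1-\tfrac u2\psi_t\Big\|_{L^2(P_t)}\le Cu^2.\tag{4}$$
The family has coupling order $\rho\in\{1,2\}$ if the laws of $\psi_t$ under $P_t$ do, uniformly in $t$. We use the Hellinger distance $\|\sqrt{dP}-\sqrt{dQ}\|_2$. It dominates total variation, and its square is subadditive over products.

**Lemma 3** *Take a regular family of coupling order $\rho$, and fix $t$ and $N\ge2$. There are kernels in both directions between $\bigotimes_{i\le N}P_{t+\theta_i}$ and $\bigotimes_{i\le N}N(t+\theta_i,1)$, not depending on $\theta$, whose squared Hellinger errors are at most*
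$$C_\eta e^{2\eta|\theta|^2}\Big(N\|\theta\|_\infty^4+\|\theta\|_\infty^2+N\sum_{m\le N}m^{-\rho}\,\mathrm{osc}_m(\theta)^2\Big)$$
*for every $0<\eta\le1$. The constant does not depend on $t$ or $N$.*

Proof: The bound is trivial unless $\|\theta\|_\infty$ is below a small constant depending on $\eta$, so assume that it is. Realize $Y\sim P_t^{\otimes N}$ and $Z$ on one space so that $X_i=\psi_t(Y_i)$ and $Z$ are coupled as in Theorem 4. Put $\Lambda(u)=\log Ee^{uX_1}=u^2/2+O(|u|^3)$ and
$$L=\prod_i\frac{dP_{t+\theta_i}}{dP_t}(Y_i),\qquad L^*=e^{\langle\theta,X\rangle-\sum\Lambda(\theta_i)},\qquad L'=e^{\langle\theta,Z\rangle-|\theta|^2/2}.$$
Use as kernels the conditional laws of $(t+Z_i)_i$ given $Y$, and of $Y$ given $(t+Z_i)_i$. Tilting by $L$ preserves the first, and tilting by $L'$ preserves the second. Both errors are therefore at most $\|\sqrt L-\sqrt{L'}\|_2$.

By Taylor's formula, $e^{(u\psi_t-\Lambda(u))/2}$ has the same expansion as the square root in (4). Hence
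$$\|\sqrt L-\sqrt{L^*}\|_2^2\le C\sum\theta_i^4.\tag{5}$$
Next use $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$ and Hölder's inequality, with $q=2(1+\eta)/\eta$:
$$\|\sqrt{L^*}-\sqrt{L'}\|_2^2\le\|L^*+L'\|_{1+\eta}\Big(\|\langle\theta,X-Z\rangle\|_q+C\sum|\theta_i|^3\Big)^2 .$$
The expansion of $\Lambda$ shows that $\|L^*\|_{1+\eta}$ and $\|L'\|_{1+\eta}$ are at most $e^{\eta|\theta|^2}$. Apply (3) and $(\sum|\theta_i|^3)^2\le|\theta|^2\sum\theta_i^4$. ∎

**Corollary 2** *Take a regular family of coupling order $\rho$, and let $f:[0,1]\to\mathbb T$ range over functions with modulus of continuity at most $\omega$. Assume (S) if $\rho=2$, and (L) if $\rho=1$. Then $\bigotimes_{i\le n}P_{f(i/n)}$ and $\bigotimes_{i\le n}N(f(i/n),1)$ are asymptotically equivalent.*

Proof: Introduce an intermediate experiment in which the odd observations come from $(P_t)$ and the even ones are normal. It shares half of its observations with each of the two experiments. In each comparison we retain the shared half and transform the other.

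Fix $A\ge1$ and put $M=\lceil A\sqrt n\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks of sizes between $2M$ and $4M$. In each block, average $\arctan Y_i$ over the retained half, project onto $G(\mathbb T)$ and apply $G^{-1}$. Here $G$ belongs to the family of the retained observations; the normal family also has $G'\ge c$. Round the result to a finite grid in $\mathbb T$ of mesh at most $1/n$, and call it $\hat t$.

On the other half of the block put $\theta_i=f(i/n)-\hat t$ and $U=\sqrt M\|\theta\|_\infty$. By (S), $\sqrt M\,\omega(4M/n)\to0$. Hoeffding's inequality thus gives $Ee^{cU^2}\le C$ for large $n$, with constants independent of $A$ and $f$. Also $|\theta|^2\le2U^2$ and $\mathrm{osc}_m(\theta)\le2\omega(m/n)$.

Conditionally on the retained half, apply Lemma 3 in each block with $t=\hat t$ and a sufficiently small fixed $\eta$. Sum the squared Hellinger errors and take expectations. The Le Cam distance satisfies
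$$\Delta^2\le C\Big(A^{-2}+\sum_{m\le2M}m^{1-\rho}\,v(m/n)\Big).\tag{6}$$
For $\rho=2$ the sum is at most $2\sup_{h\le2M/n}v(h)$, which tends to zero. For $\rho=1$ and large $n$, (1) bounds it by $2\int_{1/n}^{n^{-1/4}}\omega(t)^2t^{-2}dt$. This tends to zero by (L), used at $h=n^{-1}$ and $h=n^{-1/2}$. Finally let $A\to\infty$. ∎

**Proof of sufficiency in Theorem 2.** Multiplying the observations by $\sqrt{\mathcal I}$ changes $B$ and $\omega$ only by constant factors, so we take $\mathcal I=1$ from now on. The location family is regular. Indeed, (4) follows from Taylor's formula for translations of $\sqrt p$ in $L^2$, and $G'(t)=E(1+(\xi_1+t)^2)^{-1}$.

The score $\psi$ is locally absolutely continuous and not constant, so $\{\psi'\ne0\}$ has positive measure. Moreover, $\psi'=0$ almost everywhere on the preimage of any null set. The law of $\psi(\xi_1)$ therefore has a nonzero absolutely continuous component. Lemma 2 and Corollary 2 give equivalence to Gaussian regression.

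Let $\bar f=f(i/n)$ on $((i-1)/n,i/n]$. By sufficiency, Gaussian regression is equivalent to white noise with drift $\bar f$. Replacing $\bar f$ by $f$ costs at most $Cn\omega(1/n)^2\to0$ in squared Hellinger distance. ∎

**Proof of sufficiency in Theorem 3.** Low and Zhou (2007) proved that, over any set of densities compact in $C[0,1]$, a sample of size $n$ is asymptotically equivalent to a Poisson process of intensity $nf$. Our class is compact by the Arzelà–Ascoli theorem.

Replacing the intensity by $n\bar f$ costs at most $n\int(\sqrt f-\sqrt{\bar f})^2\to0$ in squared Hellinger distance. The cell counts are then sufficient. They follow the family $P_t=\mathrm{Poisson}(t^2/4)$ at $t=2\sqrt{f(i/n)}$.

On compact subsets of $(0,\infty)$ this family is regular: the second derivative of $\sqrt{dP_t}$ is bounded in $\ell^2$, and $G'$ is positive and continuous. Its score is the standardized count, so it has coupling order $1$. Since $2\sqrt f$ has modulus at most $C\omega$, Corollary 2 applies. Pass to white noise as before. ∎

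## 4 Lower Bounds for the Skewed Case

When $\rho=1$, every scale has the same weight in (6). We show that this accumulation cannot be avoided if the score is skewed.

Let $\chi$ be piecewise linear, with values $0,-1,2,-1,0$ at $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. Its Lipschitz constant is $12$, and
$$\int\chi=0,\qquad\sigma^2:=\int\chi^2=\tfrac23,\qquad\int\chi^3=\tfrac12 .$$
Let $2\le m_0\le M\le n/2$ be powers of two. Starting at zero, mark off $\lfloor n/M\rfloor$ consecutive *blocks* of length $M/n$. For each $m_0\le m\le M$, divide every block into intervals $J=(lm/n,(l+1)m/n]$, and put $\chi_J(x)=\chi(nx/m-l)$. Over all scales, a block contains at most $M$ such intervals.

Given amplitudes $b_m\ge0$ and signs $\tau_J=\pm1$, set $b_J=b_m$ and
$$g_\tau=\sum_J\tau_Jb_J\chi_J,\qquad\Sigma=\sum_Jb_J^2\ \ge\ \sum_{m_0\le m\le M}\frac n{2m}\,b_m^2 .$$
Consider the following experiments indexed by $\tau$, each with statistics $V_J$ and a number $\kappa$.

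(a) $Y_i=g_\tau(i/n)+\xi_i$, with noise as in Theorem 2 and $\mathcal I=1$. Put $V_J=m^{-1/2}\sum_i\chi_J(i/n)\psi(Y_i)$ and $\kappa=E\psi(\xi_1)^3$.

(b) A Poisson process $\Pi$ of intensity $n(1+g_\tau)$. Put $V_J=m^{-1/2}\int\chi_J\,(d\Pi-n\,dx)$ and $\kappa=1$.

(c) $dy=\tilde g_\tau\,dx+n^{-1/2}dW$, where $\tilde g_\tau$ is either $g_\tau$ or $2\sqrt{1+g_\tau}-2$. Put $V_J=nm^{-1/2}\int\chi_J\,dy$ and $\kappa=0$.

Write $E_0$ for expectation when $g_\tau$ is replaced by zero. We detect skewness with the convex function $\Gamma(y)=E(y-1+Z)_+$, where $Z\sim N(0,1)$. Its derivative $\Gamma'(y)=\Phi(y-1)$ lies in $[0,1]$.

**Lemma 4** *There is an absolute constant $c_*>0$ such that, in each of (a)–(c),*
$$E_0\Gamma(\pm V_J)=E\Gamma(\sigma Z)\pm c_*\kappa\,m^{-1/2}+O(m^{-1}).$$
*In (a), the scores may be replaced by any standardized i.i.d. variables with third moment $\kappa$ and finite fourth moment.*

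Proof: Under $E_0$, $V_J$ is a sum of $m$ independent centered variables $U_i$ with $EU_i^4\le Cm^{-2}$. Their variances sum to $\sigma^2+O(m^{-1})$, and their third moments sum to $\frac12\kappa m^{-1/2}+O(m^{-3/2})$.

Replace the $U_i$ one at a time by normal variables with the same variances. The $i$th replacement lowers the expectation by $\frac16EU_i^3\,E\Gamma'''(R_i)+O(m^{-2})$, where $R_i$ is the sum of the other current terms. The same replacement argument, applied to $\Gamma'''$, gives $E\Gamma'''(R_i)=E\Gamma'''(\sigma Z)+O(m^{-1/2})$.

Summing proves the formula with $c_*=E\Gamma'''(\sigma Z)/12$. This is positive, since $E\Gamma'''(\sigma Z)$ is the derivative at $-1$ of the $N(0,1+\sigma^2)$ density. ∎

For a given $\kappa\ne0$, fix $m_0$ so large that for $m\ge m_0$ the remainders, including those in the normal case, are at most $c_*|\kappa|m^{-1/2}/4$.

**Theorem 5** *Let one of $\mathbb A,\mathbb B$ be (c), and let the other be (b), or (a) with $\kappa\ne0$. Let $M$ be the largest power of two not exceeding $n^{1/5}$, and suppose that $0<\sum_mb_m\le\frac12\sqrt{M/n}$. There is a $C$ such that, for every integer $k\ge1$ and all $n\ge n_0(k)$,*
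$$k\,\delta(\mathbb A,\mathbb B)\ge1-C(k\Sigma)^{-1/2}.\tag{7}$$

**Remark 1** *If $\Sigma\to\infty$, the choice $k=1$ shows that both deficiencies tend to one. If $\limsup\Sigma>0$, a large fixed $k$ shows that neither tends to zero.*

Proof: Take $k$ independent copies of each experiment, every copy having its own signs. The deficiency between the products is at most $k\,\delta(\mathbb A,\mathbb B)$. Sums over $J$ now include all copies, so $\sum b_J^2=k\Sigma$ and there are at most $kn$ terms.

Put $\epsilon=M/\sqrt n$ and $a_J=b_J\sqrt m\le\epsilon$. For $n\ge n_0(k)$,
$$\epsilon M\le1,\qquad\epsilon^2M^3\le1,\qquad M^{-3}\le\epsilon,\qquad\epsilon^2\sum_Jb_J\le\epsilon^2\sqrt{kn}\sqrt{k\Sigma}\le\sqrt{k\Sigma}.\tag{8}$$
Data from different blocks are independent, and the law in a block depends only on the signs in that block. Data outside the blocks carry no information.

*Step 1: the likelihood of a block.* Let $L_\tau$ be the likelihood ratio of one block with respect to the zero signal. We claim that
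$$E_0\Big|L_\tau-1-\sum_{J\text{ in the block}}\tau_Ja_JV_J\Big|\le C\epsilon^2,\qquad E_0|L_\tau-1|\le C\epsilon.\tag{9}$$
Since $\|g_\tau\|_\infty\le\sqrt{M/n}$, both $\sum g_\tau(i/n)^2$ and $n\int g_\tau^2$, taken over the block, are at most $\epsilon^2$. In cases (a), (b) and (c) respectively, let $U$ be
$$\sum g_\tau(i/n)\psi(Y_i),\qquad\int\log(1+g_\tau)\,(d\Pi-n\,dx),\qquad n\int\tilde g_\tau\,dy,$$
again over the block.

In (b) and (c), $L_\tau=e^U/E_0e^U$. In (a) this holds with $L^1$ error $O(\epsilon^2)$, by (5). In each case $E_0U=0$, and the moment generating function gives $E_0e^{c|U|/\epsilon}\le C$. Taylor's formula then yields $E_0|L_\tau-1-U|\le C\epsilon^2$.

Finally, $U=\sum\tau_Ja_JV_J$ in (a). In (b) and (c) the difference has $L^2$ norm at most $C(n\int g_\tau^4)^{1/2}\le C\epsilon^2$. This proves (9).

*Step 2: the posterior.* Give the signs the uniform prior, and let $E$ refer to the joint law of signs and data. The posterior is a product over blocks. Let $\hat\tau_J$ be the posterior mean of $\tau_J$, and let $\bar L$ be the average of $L_\tau$ over $\tau$. Averaging in (9), with and without the factor $\tau_J$, gives
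$$E_0|\bar L-1|\le C\epsilon^2,\qquad E_0|\hat\tau_J\bar L-a_JV_J|\le C\epsilon^2 .$$
Let $\tilde V_J$ be the projection of $V_J$ onto $[-M,M]$. Since $E_0V_J^4\le C$, we have $E_0|V_J-\tilde V_J|\le CM^{-3}$. The block data have marginal density $\bar L$ with respect to the null law, so (8) implies
$$E|\hat\tau_J-a_J\tilde V_J|\le C\epsilon^2,\qquad a_J\,|E\Gamma(\tilde V_J)-E_0\Gamma(V_J)|\le C\epsilon^2.\tag{10}$$
For $J\ne J'$ in one block, both $\tau_J$ and $\tau_J\tau_{J'}$ have prior mean zero. By the second part of (9), their posterior means have $L^1$ norm at most $C\epsilon$. Hence
$$E\,|\mathrm{Cov}(\tau_J,\tau_{J'}\mid\text{data})|\le C\epsilon.\tag{11}$$

*Step 3: a decision problem.* For a real vector $d=(d_J)$ define the gain
$$T(\tau,d)=\sum_Jb_J\Big[\tau_J\Gamma'(d_J)+a_J\{\Gamma(d_J)-d_J\Gamma'(d_J)\}\Big].$$
This function is the same in both experiments. Put $\nu=\sum b_Ja_JE_0\Gamma(V_J)$, which depends on the experiment. We claim that
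$$E(T-\nu)_+\le C\sqrt{k\Sigma}\quad\text{for every randomized rule},\tag{12}$$
$$E|T-\nu|\le C\sqrt{k\Sigma}\quad\text{for the rule }d_J=\tilde V_J.\tag{13}$$
Convexity gives $\Gamma(d)+(y-d)\Gamma'(d)\le\Gamma(y)$. Thus $T\le T_1+T_2+T_3$, with equality when $d_J=\tilde V_J$, where
$$T_1=\sum b_J(\tau_J-\hat\tau_J)\Gamma'(d_J),\quad T_2=\sum b_J(\hat\tau_J-a_J\tilde V_J)\Gamma'(d_J),\quad T_3=\sum b_Ja_J\Gamma(\tilde V_J).$$

Given the data and the decision, the block contributions to $T_1$ are independent and centered. Within a block, $(\sum b_J)^2\le M\sum b_J^2$. So (11) gives
$$ET_1^2\le(1+C\epsilon M)k\Sigma\le Ck\Sigma .$$
By (10) and (8), $E|T_2|+|ET_3-\nu|\le C\sqrt{k\Sigma}$. The block contributions to $T_3$ are independent, and $|a_J\Gamma(\tilde V_J)|\le C\epsilon M$. Therefore
$$\mathrm{Var}\,T_3\le C\epsilon^2M^3k\Sigma\le Ck\Sigma .$$
These bounds prove (12) and (13).

*Step 4: comparison.* Replacing $\chi$ by $-\chi$ relabels the signs and changes $V_J$ to $-V_J$. By Lemma 4 and the choice of $m_0$, we may therefore assume that
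$$\nu_{\mathbb B}-\nu_{\mathbb A}\ge c\sum_Jb_Ja_Jm^{-1/2}=c\,k\Sigma .$$
Consider the event $T>(\nu_{\mathbb A}+\nu_{\mathbb B})/2$. By (13) and Markov's inequality, some rule based on the copies of $\mathbb B$ gives it probability at least $1-C(k\Sigma)^{-1/2}$. By (12), every rule based on the copies of $\mathbb A$ gives it probability at most $C(k\Sigma)^{-1/2}$. Composing any kernel with the first rule produces a rule of the second kind. This proves (7). ∎

It remains to choose amplitudes for an arbitrary modulus.

**Lemma 5** *Let $M\le n/2$. For $h=m/n$ put $36\,b_m=3\omega(h)-2\omega(h/2)-\omega(2h)$. Then $b_m\ge0$, $\sum b_m\le\omega(M/n)/18$, and every $g_\tau$ has modulus of continuity at most $\omega$. Moreover,*
$$\Sigma^{1/2}\ge c\Big(\sum_{m_0\le m\le M}v(m/n)\Big)^{1/2}-C\sup_{h\le2M/n}v(h)^{1/2}.\tag{14}$$

Proof: The chord slope $s(h)=2\{\omega(h)-\omega(h/2)\}/h$ is nonnegative, nonincreasing and at most $\omega(h)/h$. Since $36\,b_m=h\{s(h)-s(2h)\}$, the amplitudes are nonnegative. Telescoping gives, for $0<x\le1$,
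$$36\sum_{m/n\le x}b_m\le2\omega(x),\qquad36\sum_{m/n>x}\frac{b_m}{m/n}\le\frac{\omega(x)}x .$$
An increment of $g_\tau$ over distance $x$ is thus at most $12\sum b_m\min(1,nx/m)\le\omega(x)$.

With $z_m=v(m/n)^{1/2}$ we have
$$36\,b_m\sqrt{n/m}=3z_m-\sqrt2\,z_{m/2}-\sqrt2\,z_{2m}.$$
Since $3>2\sqrt2$, the triangle inequality in $\ell^2$ gives (14). The subtracted term covers the two end values. ∎

**Proof of necessity in Theorems 2(ii) and 3.** Restrict the parameter to $f=g_\tau$ in regression, and to $f=1+g_\tau$ in density estimation. In the second case use the theorem of Low and Zhou to pass to the Poisson process. Take $M$ as in Theorem 5. For both choices of amplitudes below, these functions lie in the parameter space and $\sum b_m\le\frac12\sqrt{M/n}$ when $n$ is large. By Remark 1 it suffices to show that $\limsup\Sigma>0$.

Suppose that (S) fails. Use only the scale $m_0$, with $12\,b_{m_0}=\min\{\omega(h),\sqrt h\}$ and $h=m_0/n$. Concavity shows that $g_\tau$ has modulus at most $\omega$. Also $\Sigma\ge c\min\{v(m_0/n),1\}$. Its upper limit is positive, because $v(h')\ge v(h)/2$ for $h\le h'\le2h$.

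Suppose that (S) holds and (L) fails. Use the amplitudes of Lemma 5. By (1) and (14),
$$\Sigma^{1/2}\ge c\Big(\int_{1/n}^{n^{-4/5}}\omega(t)^2t^{-2}dt\Big)^{1/2}-o(1).\tag{15}$$
For small $h$, put $n_1=\lceil1/h\rceil$ and $n_{j+1}=\lceil n_j^{4/5}\rceil$. The four intervals $[1/n_j,n_j^{-4/5}]$, $j\le4$, cover $[h,\sqrt h]$, since $(4/5)^4<1/2$. If the integral in (15) tended to zero, (L) would follow. Hence $\limsup\Sigma>0$. ∎

**Proof of necessity in Theorem 2(i).** We use the argument of Brown and Low (1996). For large $n$ the function $f(x)=\omega(1/n)\,\mathrm{dist}(nx,\mathbb Z)$ lies in $\mathcal H^\omega$. It vanishes on the design, so $\mathbb E_n$ cannot distinguish it from zero. Equivalence to $\mathbb F_n$ then forces $n\int f^2=v(1/n)/12\to0$, which implies (S). ∎

**Proof of Corollary 1.** Here $v(h)=(\log1/h)^{-\gamma}$, and the integral in (L) has order $(\log1/h)^{1-2\gamma}$. For $0<\gamma<1/2$, (15) gives $\Sigma\to\infty$, and Remark 1 applies. ∎

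**Proof of the lower bounds in Theorem 1.** Fix any coupling. The piecewise linear function with values $\tau_in^{-\alpha}/2$ at $i/n$, $0\le i\le n$, lies in $\mathcal H^\omega$ for large $n$. Averaging over the signs gives
$$R_n(\alpha)^2\ge\tfrac14n^{1-2\alpha}\,\mathcal W_2(\mathcal L(X_1),\Phi)^2,$$
and the last factor is positive.

Now let $EX_1^3\ne0$, and let $M$ be the largest power of two not exceeding $n/2$. The amplitudes of Lemma 5 are $b_m=c(m/n)^\alpha$ with $c>0$, because $3-2^{1-\alpha}-2^\alpha>0$. Reduce $c$ if necessary so that $\|g_\tau\|_\infty\le B$. Since $\Gamma$ is $1$-Lipschitz, Lemma 4 gives
$$\Big\|\sum_i\chi_J(i/n)(X_i-Z_i)\Big\|_2\ge c$$
for every $J$. Averaging over $\tau$ removes the cross terms, so
$$R_n(\alpha)^2\ge c\,\Sigma\ge c\sum_{m_0\le m\le M}(m/n)^{2\alpha-1}.$$
This gives the three stated orders. ∎

## 5 Some Examples

We compare the results with the three applications in Zhou (2006). Write $\omega_\gamma$ for a modulus as in Corollary 1.

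**Example 1: Density estimation.** Brown, Carter, Low and Zhang (2004) proved equivalence for classes bounded away from zero that are compact in $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. The last index of $B^{1/2}_{2,2}$ cannot be increased. Indeed, given $q>2$, choose $\max(1/q,1/4)<\gamma<1/2$. Then
$$\int_0^1\big(\omega_\gamma(t)/\sqrt t\,\big)^r\,\frac{dt}t<\infty\qquad\text{for }r=q\text{ and }r=4 .$$
So the class in Theorem 3 is compact in $B^{1/2}_{2,q}$ and $B^{1/2}_{4,4}$. Nevertheless both deficiencies tend to one.

Our sufficiency proof for densities uses only the classical coupling order $\rho=1$. On classes defined by a modulus, no refinement of Tusnády's inequality can therefore weaken the smoothness condition. Our kernels do use a preliminary estimator, which the explicit map of Brown, Carter, Low and Zhang avoids.

**Example 2: Gaussian variance regression.** Let $Y_i\sim N(0,e^{f(i/n)})$ be independent. The statistics $\log(Y_i^2/2)$ are sufficient and form a location model with
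$$p(x)\propto\exp(x/2-e^x),\qquad\psi(x)=e^x-\tfrac12,\qquad\mathcal I=\tfrac12,\qquad E\psi(\xi_1)^3=1 .$$
By Theorem 2(ii), equivalence to $dy=f\,dx+\sqrt{2/n}\,dW$ holds exactly under (L). The Beta laws that arise in the dyadic construction for this model are symmetric and admit Zhou's refined coupling. Even so, (L) cannot be weakened, because the score is skewed. We do not treat the spectral density model itself.

**Example 3: Cauchy regression.** For standard Cauchy noise, $\psi(x)=2x/(1+x^2)$ is bounded and odd, and $\mathcal I=1/2$. By Theorem 2(i), the model is equivalent to the white noise model of Example 2 exactly under (S). It thus needs no more smoothness than Gaussian regression. The same conclusion holds for Student and logistic noise, with their own Fisher informations.

Cauchy regression and Gaussian variance regression have the same Fisher information, and they are asymptotically equivalent over $\mathcal H^{\omega_\gamma}$ when $\gamma>1/2$. When $0<\gamma<1/2$, the Le Cam distance between them tends to one.
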